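# OPTIMAL LATTICES FOR POSITIVE HISTOGRAMS OF ZWART–POWELL TYPE IN LOW DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider histograms built from two nonnegative, compactly supported splines on a lattice of covolume one, whose bias divided by $h^2$ converges in $L^2$. For $2\le d\le5$ we find the least bias constant, the optimal lattice and an optimal pair of splines. In the plane the Zwart–Powell constant $1/6$ drops to $37/(144\sqrt3)$. For $d=6$ we solve the problem for the reconstructing spline alone. The optimal lattice is then $D_6^*$, and not the dual of the densest lattice.

*2020 Mathematics Subject Classification*: 41A36, 41A44, 62G07, 11H55.

*Key words and phrases*: histogram, positive operator, saturation, perfect form, lattice quantizer.

## 1. Histograms of ZP type

Two families of nonnegative splines on lattices are in common use: box-splines [9] and convolution powers of Voronoi cells [12]. We ask which nonnegative splines, on which lattice, give a histogram the smallest bias for a given number of coefficients. We work in the class singled out by Dziedziul and Paluszek [7], in which the rescaled bias converges in norm and not only weakly. Their estimator of derivatives depends on this property, and their example is the Zwart–Powell (ZP) histogram.

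Section 2 expresses the bias constant by two moment matrices. Section 3 constructs piecewise quadratic splines, of class $C^1$ for $d=2,3$. Section 4 proves that they give the least constant for $2\le d\le5$ (Theorem 4.1). Section 5 minimizes the contribution of the reconstructing spline over all lattices in dimension six (Theorem 5.1). We do not optimize the variance term of the MISE.

The closest earlier work is on dithering. Our moment conditions describe an unbiased random rounding whose covariance does not depend on the input. For $d=1$ the least variance $1/4$ is classical [15], and dithers with this property for lattices are given in [10]. The inequalities (6) and (7) below are known from Erdahl's cone [8] and from integer quadratic programming [3]. Our problem couples them with the lattice quantizer problem, which is solved for $d\le4$ ([4, Ch. 2], [2], [11]) and, to our knowledge, open for $d=5$. We have not found the extremal problems of Theorems 4.1 and 5.1 in the literature.

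Let $\Lambda\subset\mathbb R^d$ be a lattice with dual $\Lambda^*$ and Voronoi cell $V$. A *generator* is a compactly supported piecewise polynomial $F\ge0$ with $\sum_{\alpha\in\Lambda}F(\cdot-\alpha)=1$ a.e. If $|V|=1$, two generators $F,G$ and a sample $X_1,\dots,X_n$ from a density $f$ give the estimator

$$f_{h,n}(x)=\frac1{nh^d}\sum_{j=1}^n\sum_{\alpha\in\Lambda}F(X_j/h-\alpha)\,G(x/h-\alpha).\tag{1}$$

It has $h^{-d}$ coefficients per unit volume. Its expectation $Q_hf$ defines a positive linear operator $Q_h$. Translating $F$ and $G$ together, we assume that $\int yF(y)\,dy=0$.

The pair $(F,G)$ is of *ZP type* if for every $f\in W_2^2(\mathbb R^d)$ the limit

$$D_Qf=\lim_{h\to0}h^{-2}(Q_hf-f)\tag{2}$$

exists in $L^2$. The integrated squared bias is then $h^4(\theta+o(1))$, where $\theta=\|D_Qf\|_2^2$ is the asymptotic constant of [7].

## 2. Formulas for the asymptotic constant

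Write $A[x]=x^TAx$, and for a generator $F$ put

$$\Sigma_F=\frac1{|V|}\int yy^TF(y)\,dy.\tag{3}$$

**LEMMA 2.1.** *A pair $(F,G)$ is of ZP type if and only if, for a.e. $x$,*

$$\sum_\alpha G(x-\alpha)(\alpha-x)=0,\qquad \sum_\alpha G(x-\alpha)(\alpha-x)(\alpha-x)^T=\Sigma_G.\tag{4}$$

*In this case $D_Qf=\frac12\operatorname{tr}\big((\Sigma_F+\Sigma_G)D^2f\big)$.*

*Proof.* Denote the two sums by $m(x)$ and $M(x)$. They are bounded and periodic, and $M$ has mean $\Sigma_G$. For $f\in C_c^\infty$, Taylor's formula gives, in $L^2$,

$$Q_hf-f=h\,m(\cdot/h)\cdot\nabla f+\tfrac12h^2\operatorname{tr}\big((\Sigma_F+M(\cdot/h))D^2f\big)+O(h^3).$$

Suppose the limit (2) exists. Averaging over the period gives $\int\!\int_V(m(y)\cdot\nabla f(x))^2dy\,dx=0$, so $m=0$. The weak limit is then the stated one, and norm convergence means that

$$\int\!\!\int_V\big(\operatorname{tr}((M(y)-\Sigma_G)D^2f(x))\big)^2dy\,dx=0.$$

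As $f$ is arbitrary, $M=\Sigma_G$. Conversely, (4) gives convergence on $C_c^\infty$. It extends to $W_2^2$ by the standard bound $\|Q_hf-f\|_2\le Ch^2|f|_{2,2}$ (see [7, (7)]). ∎

We define

$$c(F,G)=\tfrac12\det(\Sigma_F+\Sigma_G)^{1/d}\,|V|^{-2/d}.$$

This number and (4) make sense for every covolume and are preserved by linear changes of variables. When $|V|=1$, a volume-preserving change gives $D_Q=c\Delta$. Let $c_d$ be the infimum of $c$ over all lattices and pairs of ZP type. For each fixed $f$ we then have

$$\inf\theta=c_d^2\inf\{\|\operatorname{tr}(TD^2f)\|_2^2:\ T\text{ positive definite},\ \det T=1\}.$$

**EXAMPLE 1.** The ZP histogram has $\Sigma_F=I/12$ and $\Sigma_G=I/4$, so $c=1/6$. Cubic bins with tensor products of quadratic B-splines give the same value for every $d$.

**EXAMPLE 2.** Let $\kappa(\Lambda)=d^{-1}|V|^{-1-2/d}\int_V|x|^2dx$ be the quantizer constant. If $|V|=1$ and $V$ has scalar covariance, then $F=1_V$ and $G=1_V*1_V*1_V$ give $c=2\kappa(\Lambda)$.

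Let $q$ be a polynomial of degree at most two which is nonnegative on $\Lambda$, and let $A_q$ be its quadratic part. By (4), $\sum_\alpha G(x-\alpha)q(\alpha)=q(x)+\operatorname{tr}(A_q\Sigma_G)$ a.e. By continuity,

$$q(x)+\operatorname{tr}(A_q\Sigma_G)\ge0\quad\text{for all }x.\tag{5}$$

Taking $q(y)=(k\cdot y)(k\cdot y-1)$ and $k\cdot x=1/2$, we obtain

$$\Sigma_G[k]\ge\tfrac14\quad\text{for all }k\in\Lambda^*\setminus\{0\}.\tag{6}$$

The lattice $E_6$ has squared covering radius $4/3$. Hence for $d=6$, taking $q(y)=A[y-x]-4/3$ with $x$ a deep hole,

$$\operatorname{tr}(A\Sigma_G)\ge\tfrac43\quad\text{whenever }(\Lambda,A)\text{ is isometric to }E_6.\tag{7}$$

We need two classical facts on perfect forms (see [13, Ch. 3]).

**(V)** (Voronoi) Let $A$ be positive definite and $\mu>0$. On the set of forms $P$ with $P[k]\ge\mu$ for all $k\in\Lambda^*\setminus\{0\}$, the function $\operatorname{tr}(AP)$ attains its minimum at a perfect form of minimum $\mu$.

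**(P)** The perfect forms of minimum 2 in dimension five have determinants $4$ (the lattice $D_5$), $81/16$ and $6$ (Korkine–Zolotarev). In dimension six, those of determinant at most 4 are $E_6$, $\sqrt{3/2}\,E_6^*$ and $D_6$, with determinants $3$, $243/64$ and $4$ (Barnes [1]).

## 3. Choice of generator: quadratic splines

Let $\mathbf 1=(1,\dots,1)$. For $d\ge3$ put

$$\Lambda_d=2\mathbb Z^d\cup(2\mathbb Z^d+\mathbf 1).$$

This is $2D_d^*$, of covolume $2^{d-1}$. Let $\Lambda_2$ be the orthogonal projection of $\Lambda_3$ onto $\mathbf 1^\perp$. It is hexagonal, of covolume $4/\sqrt3$.

**THEOREM 3.1.** *For $2\le d\le5$ the lattice $\Lambda_d$ has a piecewise quadratic generator $G_d$ satisfying (4) with $\Sigma_{G_d}=I/2$. If $W$ is uniform on the surface $|w_1|+|w_2|+|w_3|=1$, one can take the $C^1$ functions*

$$G_3(x)=\tfrac12\,\mathsf P(\|x+W\|_\infty<1),\qquad G_2(x)=\tfrac13\sum_{j\in\mathbb Z}G_3\big(x+\tfrac j3\mathbf 1\big)\quad(x\in\mathbf 1^\perp).$$

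*Proof.* Let $3\le d\le5$. We use a random vector $\lambda\in[0,1]^d$ such that, for $i\ne j$ and $t,u\in(0,1)$,

$$\mathsf P(\lambda_i>1-t)=\tfrac12t^2,\qquad \mathsf P(\lambda_i>1-t,\ \lambda_j>1-u)=\tfrac14(t+u-1)_+^2.\tag{8}$$

The barycentric coordinates $\mu_i$ of a uniform point of a triangle satisfy

$$\mathsf P(\mu_i>z_i\text{ for }i\in J)=\Big(1-\sum_{i\in J}z_i\Big)_+^2\qquad(z_i\ge0).\tag{9}$$

For $d=3$ we may therefore take $\lambda_i=(W_i)_+$. For $d=5$, let $\lambda=0$ with probability $1/6$. Otherwise let $\lambda$ be uniform on the ten triangles with vertices among the standard basis vectors. A vertex lies in six of these triangles and an edge in three, so (8) holds. For $d=4$, drop a coordinate.

Let $x$ have no integer coordinate. Choose a parity by a fair coin, independent of $\lambda$. Let $a_i$ be the integer of that parity nearest to $x_i$, and write $x_i-a_i=s_it_i$ with $s_i=\pm1$ and $0<t_i<1$. Define $Y(x)\in\Lambda_d$ by

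$$Y_i=a_i+2s_i\xi_i,\qquad \xi_i=1_{\{\lambda_i>1-t_i\}}.$$

Then $Y_i-x_i=s_i(2\xi_i-t_i)$. Put $v=t_i+t_j-1$. Given the parity, (8) yields

$$\begin{aligned}
\mathsf E(Y_i-x_i)&=-s_it_i(1-t_i),\\
\mathsf E(Y_i-x_i)^2&=3t_i^2-2t_i^3,\\
\mathsf E(Y_i-x_i)(Y_j-x_j)&=s_is_j(v_+^2-t_it_jv).
\end{aligned}$$

Changing the parity replaces $(s_i,t_i,v)$ by $(-s_i,1-t_i,-v)$. Summed over both parities, the three expressions are $0$, $1$ and $0$. Thus $Y(x)$ has mean $x$ and covariance $I/2$.

The construction commutes with translations by $\Lambda_d$. Hence $G_d(x)=\mathsf P(Y(x)=0)$ satisfies $G_d(x-\alpha)=\mathsf P(Y(x)=\alpha)$, which gives (4). The function $G_d$ vanishes outside $[-2,2]^d$. It is piecewise quadratic by (9) and inclusion–exclusion.

For $d=3$ we can replace $\lambda_i$ by $(s_iW_i)_+$. Then $Y_i$ is the integer of the chosen parity nearest to $x_i+W_i$, which gives the formula for $G_3$. This function is a combination of eight translates of $\Phi(x)=\mathsf P(W\le x)$, and

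$$\partial_1\Phi(x)=(1-|x_1|)_+\,\mathsf P(W_2\le x_2,\ W_3\le x_3\mid W_1=x_1).$$

The conditional law is uniform on $|w_2|+|w_3|=1-|x_1|$, so it gives no mass to lines parallel to the axes. Hence $\partial_1\Phi$ is continuous, and by symmetry $G_3\in C^1$.

Finally, $\Lambda_2+\frac13\mathbb Z\mathbf 1$ is the disjoint union of the cosets $\Lambda_3-\frac j3\mathbf 1$, $j=0,1,2$. So the numbers $G_2(x-\alpha)$ form the law of the projection of $Y(x+\frac j3\mathbf 1)$, with $j$ uniform on $\{0,1,2\}$. Here the law of $Y$ is extended to all points by continuity. This proves (4) for $G_2$. ∎

## 4. Choice of lattice: dimensions two to five

**THEOREM 4.1.** *The least constants of pairs of ZP type are*

$$c_2=\frac{37}{144\sqrt3},\quad c_3=\frac{67}{384\cdot2^{1/3}},\quad c_4=\frac{43}{240\sqrt2},\quad c_5=\frac{8401}{46080\cdot2^{3/5}}.$$

*They are attained by $(1_V,G_d)$ on $\Lambda_d$, rescaled to covolume one. If $2\le d\le5$ and $D_Q=c_d\Delta$, then $\Lambda$ is similar to $\Lambda_d$ and $F=1_V$ a.e.*

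The main difficulty is $d=5$, where we cannot minimize over $F$ and $G$ separately. We use instead a strengthening of the defining property of the Voronoi cell. Let

$$\|z\|_V=\max_{\alpha\in\Lambda\setminus\{0\}}\frac{2z\cdot\alpha}{|\alpha|^2},\qquad \Psi(z)=|z|^2-\|z\|_V^2.$$

The unit ball of $\|\cdot\|_V$ is $V$.

**LEMMA 4.1.** *Suppose $|\alpha|\ge2$ for all nonzero $\alpha\in\Lambda$. Then $\Psi(z)\ge\Psi(x)$ whenever $x\in V$ and $z\in x+\Lambda$. Hence $\int F\Psi\ge\int_V\Psi$ for every generator $F$.*

*Proof.* Choose $\alpha$ attaining $\|z\|_V$, and put $\Psi_\alpha(y)=|y|^2-(2y\cdot\alpha/|\alpha|^2)^2$. Let $z'\in z+\mathbb Z\alpha$ minimize $|z'\cdot\alpha|$. Since $|\alpha|\ge2$,

$$\Psi(z)=\Psi_\alpha(z)\ge\Psi_\alpha(z')\ge\max\{\Psi(z'),\,|z'|^2-1\}.$$

If $z'=x$, we are done. Otherwise $z'=x-\gamma$ with $\gamma\in\Lambda\setminus\{0\}$, and

$$|z'|^2-|x|^2\ge|\gamma|^2(1-\|x\|_V)\ge1-\|x\|_V^2.\qquad∎$$

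For $\Lambda_5$ we have $V=\{\|x\|_\infty\le1,\ \|x\|_1\le5/2\}$. We need the moments of a uniform point $X$ of $V$. Let $w$ be uniform on $[-\frac12,\frac12]^5$ and $\varepsilon=\operatorname{sgn}\sum w_i$. Then $(|X_i|)$ has the law of $(\frac12+w_i)$ given $\varepsilon=-1$. Integrating the cubic and quadratic B-splines gives

$$\mathsf E(\varepsilon\mid w_1)=\tfrac43w_1-\tfrac23w_1^3+\tfrac14w_1^3|w_1|,\qquad \mathsf E(\varepsilon w_1\mid w_2)=\tfrac7{60}-\tfrac16w_2^2+\tfrac18w_2^4-\tfrac1{20}|w_2|^5.$$

Therefore

$$\begin{aligned}
g&:=\mathsf EX_1^2=\tfrac13-\mathsf E\varepsilon w_1=\tfrac{2641}{11520},\\
m_4&:=\mathsf EX_1^4=\tfrac15-\tfrac12\mathsf E\varepsilon w_1-2\mathsf E\varepsilon w_1^3=0.117114\ldots,\\
m_{22}&:=\mathsf EX_1^2X_2^2=\tfrac19-\tfrac12\mathsf E\varepsilon w_1-2\mathsf E\varepsilon w_1w_2^2=0.043333\ldots
\end{aligned}$$

**LEMMA 4.2.** *Let $F$ be a generator for $\Lambda_5$. Let $B\neq0$ be a symmetric matrix with trace zero, Frobenius norm $|B|$ and least eigenvalue $-\beta>-1$. Then*

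$$\operatorname{tr}((I+B)\Sigma_F)\ge5g-C(\beta)\,(0.157|B|^2+0.039\beta^2),$$

*where $C$ is an increasing function with $C(0.14)<1.65$ and $C(0.226)<2.02$.*

*Proof.* Write $(I+B)[z]=(1-\beta)\Psi(z)+H(z)$, so that

$$H(z)=(1-\beta)\|z\|_V^2+(B+\beta I)[z].$$

The vector $\zeta=X/\|X\|_V$ is independent of $\|X\|_V$, and $\mathsf E\|X\|_V^j=5/(5+j)$. By the symmetry of $V$, we have $\mathsf EB[\zeta]=\mathsf E|\zeta|^2B[\zeta]=0$. Thus $H(\zeta)\ge1-\beta$ has mean $m=1+(7g-1)\beta$, and

$$\begin{aligned}
\operatorname{Var}H(\zeta)&=\tfrac95\Big((m_4-m_{22})\sum_iB_{ii}^2+2m_{22}\sum_{i\ne j}B_{ij}^2\Big)+(9m_4+36m_{22}-49g^2)\beta^2\\
&\le0.157|B|^2+0.039\beta^2.
\end{aligned}$$

Since $0\le F\le1$ and $\int F=|V|$, integration along rays gives

$$\frac1{|V|}\int FH\ge m-\frac1{|V|}\int(m-H)_+=m-\tfrac27m\,\mathsf E\big(H(\zeta)/m\big)^{-5/2}.$$

Put $b=7g\beta/m$, so that $H(\zeta)/m\ge1-b$. For $u\ge-b$,

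$$(1+u)^{-5/2}\le1-\tfrac52u+K(b)u^2,\qquad K(b)=b^{-2}\big((1-b)^{-5/2}-1-\tfrac52b\big).$$

As $|V|^{-1}\int_VH=\frac57m$, it follows that

$$\frac1{|V|}\int FH\ge\frac1{|V|}\int_VH-C(\beta)\operatorname{Var}H(\zeta),\qquad C(\beta)=\frac{2K(b)}{7m}.$$

Together with Lemma 4.1 this proves the inequality.

The Taylor coefficients of $K$ are positive and increasing, and $1/m=1-(1-\frac1{7g})b$. So $C$ is a power series in $b$ with positive coefficients, and $b$ increases with $\beta$. Finally, $C(0.14)=1.649\ldots$ and $C(0.226)=2.014\ldots$ ∎

From now on we write

$$\varphi(u)=u-\log(1+u),\qquad \omega(u)=\frac{\varphi(u)}{u^2}=\int_0^1\frac{v\,dv}{1+uv}.$$

The function $\omega$ is decreasing and convex on $(-1,\infty)$.

We also use the following bound. After a volume-preserving change of variables $\Sigma_F$ is scalar, and $0\le F\le1$. Comparison with a ball of volume $|V|$ then gives, for every lattice in $\mathbb R^5$,

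$$(\det\Sigma_F)^{1/5}\ge\tfrac17\Big(\frac{15|V|}{8\pi^2}\Big)^{2/5}.\tag{10}$$

**LEMMA 4.3.** *Put $s=g+\frac12$. Every generator $F$ for $\Lambda_5$ satisfies $\det(\Sigma_F+\frac12I)\ge s^5$, with equality only if $\Sigma_F=gI$.*

*Proof.* Let $S=\Sigma_F+\frac12I$ and suppose $\det S\le s^5$. Let $a_i$ be the eigenvalues of $(\det S)^{1/5}S^{-1}$, so $\prod a_i=1$. The eigenvalues of $\Sigma_F$ are at most $s/a_i-\frac12$. By (10),

$$\prod_i(s-a_i/2)\ge g_0^5,\qquad g_0=\tfrac17(30/\pi^2)^{2/5},$$

and all factors are positive. With $\nu=1/(2g)$ this reads

$$\sum_iJ(a_i-1)\le5\log(g/g_0)<0.142,\qquad J(u)=\varphi(-\nu u)+\nu\varphi(u).$$

Both $J(-0.215)$ and $J(0.185)$ exceed $0.143$, so $0.785<a_i<1.185$. The mean $\bar a$ of the $a_i$ satisfies

$$0\le5(\bar a-1)=\sum_i\varphi(a_i-1)<0.142/\nu<0.0655.$$

Let $I+B$ be the multiple of $S^{-1}$ with trace 5. The eigenvalues $\beta_i=a_i/\bar a-1$ of $B$ lie in $(-0.226,0.185)$, and

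$$\delta:=-\log\det(I+B)=\sum_i\omega(\beta_i)\beta_i^2=5\log\bar a<0.0655.$$

Since $(I+B)S$ is scalar,

$$\operatorname{tr}((I+B)S)\le5se^{-\delta/5}\le5s-0.724\,\delta.$$

If $B\ne0$, Lemma 4.2 therefore gives

$$0.724\,\delta\le C(\beta)(0.157|B|^2+0.039\beta^2).\tag{11}$$

We have $\beta^2\le\frac45|B|^2$, $\omega(0.185)>0.445$ and $\omega(-0.14)>0.552$.

If $\beta\le0.14$, the left side of (11) is at least $0.322|B|^2$ and the right side is at most $0.311|B|^2$. If $\beta>0.14$, the left side is at least $0.322|B|^2+0.077\beta^2$ and the right side is at most $0.318|B|^2+0.079\beta^2$. Both cases are impossible.

So $B=0$ and $S$ is scalar. As $\operatorname{tr}\Sigma_F\ge5g$ by the definition of $V$, we get $S=sI$. ∎

*Proof of Theorem 4.1.* Let $|V|=1$ and $S=\Sigma_F+\Sigma_G$.

For $d=2,3,4$, the lattice $\Lambda_d$ minimizes $\kappa$, by theorems of Fejes Tóth (see [4, Ch. 2]), Barnes and Sloane [2], and Liu [11]. The minima are

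$$\frac5{36\sqrt3},\qquad\frac{19}{192\cdot2^{1/3}},\qquad\frac{13}{120\sqrt2}.$$

These values, the value of $g$ and Theorem 3.1 show that $(1_V,G_d)$ has the stated constant for $2\le d\le5$.

Let $d\le4$. Making $\Sigma_F$ scalar by a volume-preserving map, we see that $(\det\Sigma_F)^{1/d}\ge\kappa(\Lambda_d)$. By (6), $(\det\Sigma_G)^{1/d}\ge1/(4\gamma_d)$, where $\gamma_d$ is Hermite's constant. Minkowski's determinant inequality gives

$$2c(F,G)\ge\kappa(\Lambda_d)+\frac1{4\gamma_d}.$$

Since $\gamma_d^d=4/3,\,2,\,4$, this is the required bound. If equality holds and $S$ is scalar, then both matrices are scalar and $\Lambda^*$ is a densest lattice. It is then similar to $\Lambda_d^*$ [4].

Let $d=5$. By (6) and (V) there is a perfect form $P$ of minimum $1/4$ with $\operatorname{tr}(S^{-1}(\Sigma_F+P))\le5$. By the inequality of means, $\det(\Sigma_F+P)\le\det S$, with equality only if $P=\Sigma_G$. If $P$ is not of type $D_5$, then (P), (10) and Minkowski's inequality give

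$$(\det S)^{1/5}\ge0.0735+\tfrac18(81/16)^{1/5}>0.246.$$

This exceeds the claimed minimum $2c_5=0.2405\ldots$ If $P$ is of type $D_5$, choose coordinates in which $\Lambda=\Lambda_5$ and $P=I/2$, and apply Lemma 4.3. In the case of equality $S$ is scalar in the new coordinates. If it was scalar before, the change of coordinates is a similarity.

In all cases of equality with $S$ scalar, $\int|y|^2F=\int_V|y|^2$. This forces $F=1_V$ a.e. ∎

**REMARK.** For $2\le d\le5$, no box-spline with directions in $\Lambda$ is an optimal $G$. For such a spline the bilinear form $12\Sigma_G$ is integral on $\Lambda^*$. For an optimal pair it equals $3/2$ on two minimal vectors at angle $60^\circ$.

## 5. Choice of lattice: dimension six

For $2\le d\le5$, Theorem 3.1 and (6) show that the least value of $(\det\Sigma_G)^{1/d}$ at covolume one is $1/(4\gamma_d)$. For $d=6$ this formula would give $0.1501\ldots$ and the lattice $E_6^*$. Neither is correct.

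**THEOREM 5.1.** *Over all lattices of covolume one in $\mathbb R^6$ and all generators satisfying (4),*

$$\inf\,(\det\Sigma_G)^{1/6}=2^{-8/3}=0.1574\ldots$$

*On a fixed lattice, generators with scalar $\Sigma_G$ come arbitrarily close to this value if and only if the lattice is similar to $D_6^*$.*

The main step turns (6) and (7) near $E_6$ into one inequality for eigenvalues. We multiply valid inequalities, as in the method of Sherali and Adams [14], and sum the products over the root system.

**LEMMA 5.1.** *Let $\Lambda^*=E_6$, and let $(I+N)/8$ satisfy (6) and (7) in place of $\Sigma_G$. Put $t=\operatorname{tr}N$ and $t_j=\operatorname{tr}N^j$. Then $t\ge\frac25$, $t_2\le\frac72t^2$, and*

$$(4t-\tfrac23)t_2-t_3\le R(t):=\tfrac{27}4t^3-\tfrac73t^2.\tag{12}$$

*Proof.* We take roots up to sign, so there are 36 of them. The roots orthogonal to one, two or three mutually orthogonal roots form a system $A_5$, $A_3$ or $A_1$, respectively. The roots orthogonal to an $A_2$ form $A_2+A_2$.

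Call a set of four mutually orthogonal roots a *frame*. An orthogonal pair lies in three frames, and an orthogonal triple lies in one. The Weyl group is transitive on frames and $E_6\supset D_4$, so half the sum of a frame is a root.

By (6), $y_r:=N[r]\ge0$ for every root $r$. For a frame $\phi$, let $e_j$ be the elementary symmetric functions of $(y_r)_{r\in\phi}$. The form

$$A=3I-\sum_{r\in\phi}rr^T$$

has eigenvalues $1,1,1,1,3,3$. It is even on $E_6^*$, because $3|x|^2$ and $\sum_{r\in\phi}r\cdot x$ are even there. So $(E_6^*,A)$ is an even lattice of rank 6 and determinant 3, that is, $E_6$ [4]. Now (7) gives

$$e_1\le3t-\tfrac23\quad\text{for every frame.}\tag{13}$$

Put $p_j=\sum_ry_r^j$. For the systems $E_6$, $A_5$ and $A_2$, the sum $\sum rr^T$ is 12, 6 and 3 times the projection onto the span. Also $\sum_r(r\cdot x)^4=9|x|^4$, since $|x|^4$ spans the quartic invariants of the Weyl group. Hence

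$$p_1=12t,\quad \sum_{a\perp r}y_a=6t-3y_r,\quad M:=\sum_ry_rrr^T=3tI+6N,\quad p_2=3t^2+6t_2.$$

The mean of $e_1$ over the frames is $4t/3$, so (13) gives $t\ge2/5$. The second assertion follows from

$$0\le\sum_\phi e_2=\tfrac32\sum_ry_r(6t-3y_r)=\tfrac{27}2(7t^2-2t_2).\tag{14}$$

Let $T=\sum_\phi e_3$, which is the sum of $y_ry_{r'}y_{r''}$ over orthogonal triples. Then

$$\sum_\phi e_1e_2=18tp_2-9p_3+3T.\tag{15}$$

We now express $T$ through $p_3$. Write $r\sim r'$ if $r\cdot r'=\pm1$, and let $r''$ be the third root of the resulting $A_2$. We have

$$\sum_{r'\sim r}y_{r'}=6t+2y_r,$$

and for $r\sim r'$,

$$(r\cdot r')\,r^TNr'=\tfrac12(y_r+y_{r'}-y_{r''}),\qquad \sum_{a\perp r,r'}y_a=3t-y_r-y_{r'}-y_{r''}.$$

Let $Z$ be the sum of $y_ry_{r'}y_{r''}$ over ordered pairs $r\sim r'$. Expand $\operatorname{tr}(M^2N)$ and $\sum_ay_a(\sum_{r\perp a}y_r)^2$ as sums over ordered pairs $(r,r')$. This gives, respectively,

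$$\begin{aligned}
9t^3+36tt_2+36t_3&=6tp_2+4p_3-\tfrac12Z,\\
432t^3-36tp_2+9p_3&=216t^3-7p_3+6T-Z.
\end{aligned}$$

Eliminating $Z$, we find $T=21t^3-36tt_2-12t_3+4p_3$. Together with (14) and (15) this yields the identity

$$\sum_\phi e_2\,(3t-\tfrac23-e_1)+\tfrac34T=27\big(R(t)-(4t-\tfrac23)t_2+t_3\big).$$

The left side is nonnegative by (13). ∎

**LEMMA 5.2.** *Let $\Lambda\subset\mathbb R^6$, and let a positive definite matrix $\Sigma/8$ satisfy (6) and (7). Then the lattice $(\Lambda^*,\Sigma)$ has determinant at least 4, with equality only if it is $D_6$.*

*Proof.* Suppose the determinant is at most 4. By (V), choose a perfect form $P$ of minimum 2 with $\operatorname{tr}(\Sigma^{-1}P)\le6$. Take coordinates in which $P=I$. Then $\operatorname{tr}\Sigma^{-1}\le6$, so $\det\Sigma\ge1$, with equality only for $\Sigma=I$. By (P), $\Lambda^*$ is $D_6$, $\sqrt{3/2}\,E_6^*$ or $E_6$. In the first case $\Sigma=I$, as claimed. We exclude the other two.

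In both, $\log\det\Sigma\le\log\frac43<\ell:=0.288$. Let $u_i$ be the eigenvalues of $N=\Sigma-I$, and let $t=\sum u_i$. The function $\chi(u)=\log(1+u)-u/(1+u)$ is nonnegative, and

$$\sum_i\chi(u_i)=\log\det\Sigma+\operatorname{tr}\Sigma^{-1}-6<\ell.$$

As $\chi(-0.5)$ and $\chi(1.4)$ exceed $\ell$, all $u_i$ lie in $(-0.5,1.4)$. On this interval $\varphi\le1.8\chi$. Indeed, $1.8\chi-\varphi$ has derivative $u(0.8-u)/(1+u)^2$, vanishes at $0$ and is positive at $1.4$. Hence

$$t=\log\det\Sigma+\sum_i\varphi(u_i)<2.8\,\ell<0.81.\tag{16}$$

If $\Lambda^*=\sqrt{3/2}\,E_6^*$, then (7) with $A=\frac32I$ gives $t\ge10/9$. This contradicts (16).

Let $\Lambda^*=E_6$. By Lemma 5.1, $t\ge0.4$ and $u_i^2+(t-u_i)^2/5\le\frac72t^2$. So $u_i\le11t/6$ and $R(t)>0$. We claim that, for $0.4\le t\le0.81$,

$$(t-\ell)(4t-\tfrac23-u)>R(t)\,\omega(u)\quad\text{if }-\tfrac12\le u\le\tfrac{11}6t.\tag{17}$$

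By convexity of $\omega$ it suffices to check the two endpoints.

At $u=-\frac12$ we have $\omega<0.773$. The function $(t-\ell)(4t-\frac16)-0.773R(t)$ is concave on $[0.4,0.81]$ and exceeds $0.01$ at both ends.

At $u=11t/6$ we use $\omega(u)\le1/(2+1.2u)$, valid for $0\le u\le5/3$. This holds because the derivative of $u^2/(2+1.2u)-\varphi(u)$ has the sign of $5-3u$. With $t=0.4+\eta$ and $0\le\eta\le0.41$, expansion gives

$$\begin{aligned}
(t-\ell)(\tfrac{13}6t-\tfrac23)(2+2.2t)-R(t)&\ge0.005-0.05\eta+1.44\eta^2-2\eta^3\\
&\ge0.005-0.05\eta+0.6\eta^2>0.
\end{aligned}$$

This proves (17).

Put $u=u_i$ in (17), multiply by $u_i^2$ and sum. By (12),

$$(t-\ell)R(t)>R(t)\sum_i\varphi(u_i)=R(t)(t-\log\det\Sigma).$$

Thus $\log\det\Sigma>\ell$, a contradiction. ∎

*Proof of Theorem 5.1.* Lemma 5.2 gives $\det(8\Sigma_G)\ge4$, which is the lower bound. Conditions (6) and (7) are closed, so the lemma also gives the "only if" part.

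For the converse, $\Lambda_6$ has covolume 32 and $\frac12\cdot32^{-1/3}=2^{-8/3}$. So it suffices to construct a generator for $\Lambda_6$ satisfying (4) with $\Sigma_G=\sigma I$, for each $\sigma>1/2$.

We use Erdahl's description of the extreme rays of his cone [8, Theorem 2.1] and the classification of perfect Delaunay polytopes up to dimension six [8, 5]; see also [6, §1 and Theorem 7]. Together they say that a polynomial of degree at most two, nonnegative on a lattice $\Lambda\subset\mathbb R^6$, is a nonnegative combination of:

- squares of affine functions;
- polynomials $(k\cdot y-j)(k\cdot y-j-1)$ with $k\in\Lambda^*\setminus\{0\}$ and $j\in\mathbb Z$;
- polynomials $A[y-y_0]-\frac43$ with $(\Lambda,A)$ isometric to $E_6$.

On $\Lambda_6$ the matrix $I/2$ satisfies (6), since $\Lambda_6^*=\frac12D_6$. It satisfies (7), since $2\mathbb Z^6\subset\Lambda_6$ forces $4A_{ii}\ge2$ and hence $\frac12\operatorname{tr}A\ge\frac32$. So $I/2$ satisfies (5) for every $q$.

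It follows that, for every $x$, the point $(x,xx^T+\sigma I)$ is interior to the convex hull of $\{(\alpha,\alpha\alpha^T):\alpha\in\Lambda_6\}$. Otherwise separation gives a nonconstant $q$, nonnegative on $\Lambda_6$, with $q(x)+\sigma\operatorname{tr}A_q\le0$. Its quadratic part is positive semidefinite and nonzero, which contradicts (5) for $I/2$.

The point is therefore interior to the hull of finitely many $(\alpha,\alpha\alpha^T)$. Near it we can choose positive barycentric weights which are affine functions. Thus every $x$ has a neighbourhood on which finitely many positive quadratic polynomials $w_\alpha(y)$ form a law with mean $y$ and covariance $\sigma I$.

Take a partition of unity by tensor-product B-splines on $m^{-1}\Lambda_6$, and let $B_j$ be its representatives modulo $\Lambda_6$. By compactness, for large $m$ the support of each $B_j$ lies in such a neighbourhood, with weights $w_{j,\alpha}$. Put

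$$G(y)=\sum_{j,\alpha}(B_jw_{j,\alpha})(y+\alpha).$$

For any function $p$,

$$\sum_\gamma G(x-\gamma)p(\gamma-x)=\sum_j\sum_{y\in x+\Lambda_6}B_j(y)\sum_\alpha w_{j,\alpha}(y)p(\alpha-y).$$

Hence $G$ is a generator satisfying (4) with $\Sigma_G=\sigma I$. ∎

## 6. Numerical values

The table compares Theorem 4.1 with the examples of Section 2. The last row is the ratio of $\theta$ for the optimal pair to $\theta$ for Example 1, at the same number of coefficients per unit volume. This ratio does not depend on $f$.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $c$ in Example 1 | 0.1667 | 0.1667 | 0.1667 | 0.1667 |
| $c$ in Example 2, on $\Lambda_d$ | 0.1604 | 0.1571 | 0.1532 | 0.1513 |
| $c_d$ | 0.1483 | 0.1385 | 0.1267 | 0.1203 |
| $(6c_d)^2$ | 0.792 | 0.690 | 0.578 | 0.521 |

For $d=6$, Theorem 5.1 and Minkowski's inequality give

$$\inf_\Lambda\kappa(\Lambda)+2^{-8/3}\le2c_6\le\kappa(D_6^*)+2^{-8/3}.$$

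We have not determined $c_6$, nor shown that the infimum in Theorem 5.1 is attained. We expect the upper bound to be exact.
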